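\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\om}{\omega}
\newcommand{\e}{\epsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\A}{\mathbf A}
\newcommand{\At}{\widetilde{\mathbf A}}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\one}{\mathbf 1}
\newcommand{\ba}{\mathbf a}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cU}{\mathcal U}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{When weights hurt: the sample complexity of weighted $\ell_1$ minimization with sparse random matrices}
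\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many rows a random binary matrix with $N$ columns and $d$ ones per column needs for weighted $\ell_1$ minimization. For arbitrary weights we prove nearly matching conditions for recovery and for failure. They are governed by a new quantity, in which each term of the weighted sparsity is multiplied by an explicit penalty. For the weights $\om_i=i^{\alpha/2}$ and weighted sparsity $N^\alpha$, and for every degree $3\le d\le N^{o(1)}$, the threshold is
\[
N\exp\Big(-(2+o(1))\sqrt{\alpha^{-1}\log N\,\log(d-1)}\Big)
\]
rows. Gaussian matrices need only $N^{\alpha/(1+\alpha)+o(1)}$ rows. So do the same sparse matrices, for $d\to\infty$, if the decoder ignores the weights. Correct prior information can therefore cost a polynomial factor in measurements. We also find the exact exponent for polynomial degrees. It first reaches the Gaussian value at $d=N^{\alpha/(2+2\alpha)}$.
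\end{abstract}

\section{Introduction}

Weighted sparse recovery, due to Rauhut and Ward \cite{RW}, describes prior knowledge about a signal $\x\in\RR^N$ by weights $\om_i\ge1$ that are large on unlikely indices. A support $\cS$ is charged $\om(\cS)=\sum_{i\in\cS}\om_i^2$. Given $\A\in\RR^{n\times N}$ and $\y=\A\x+\mathbf e$ with $\|\mathbf e\|_1\le\eta$, one solves
\begin{equation}\label{wl1}\tag{WL1}
\min_{\z\in\RR^N}\ \|\z\|_{\om,1}:=\sum_i\om_i|z_i|\quad\text{subject to}\quad\|\A\z-\y\|_1\le\eta .
\end{equation}

For Gaussian matrices and mildly growing weights, $O(\om(\cS))$ rows suffice \cite{BW}. Without weights, a random binary matrix with logarithmically many ones per column needs the same order of rows as a Gaussian one, because it is a lossless expander \cite{BGIKS}; see \cite{Abdalla} for Bernoulli entries. Bah \cite{Bah} proposed combining the two, and his experiments show sparse and Gaussian matrices gaining about equally from weights. For $\om_i=i^{\alpha/2}$ and $\om(\cS)\le s=N^\alpha$, he suggests the rate $O(s^{1/(1+\alpha)}\log s)$.

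These works ask how much the weights help. We ask whether weights that describe the signal correctly can \emph{hurt} when the matrix is sparse, and by how much. Table~\ref{tab} gives the answer for polynomial weights. In particular, the guarantee stated in \cite[Theorem 3.1]{Bah} for all expanders and all weights does not hold (Remark~\ref{rem}).

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|c|}
\hline
\bf Ensemble&\bf Decoder&\bf Rows necessary and sufficient\\\hline
Gaussian&weighted $\ell_1$&$N^{\alpha/(1+\alpha)+o(1)}$\\
Sparse, $d\asymp\log N$&unweighted $\ell_1$&$N^{\alpha/(1+\alpha)+o(1)}$\\\hline
Sparse, $3\le d\le N^{o(1)}$&weighted $\ell_1$&$N\exp\big(-(2+o(1))\sqrt{\alpha^{-1}\log N\log(d-1)}\big)$\\
Sparse, $d=N^\gamma$, $0<\gamma<\frac{\alpha}{1+\alpha}$&weighted $\ell_1$&$N^{1-\chi+o(1)}$,\quad $\chi=\min_{J\in\mathbb Z_{\ge0}}\frac{1+J(J+1)\gamma/\alpha}{J+1+\alpha}$\\\hline
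\end{tabular}
\caption{\small Recovery of all signals with $\om(\cS)\le N^\alpha$, where $\om_i=i^{\alpha/2}$. The first two lines follow from standard results (Section~\ref{sec:disc}), the last two from Theorem~\ref{thm:poly}.}
\label{tab}
\end{table}

The reason is that light columns can imitate a heavy one. A column of weight $w$ is cancelled by about $d$ units of $\ell_1$ mass on the light columns that meet it. The error this creates is cancelled by about $d(d-1)$ units, and so on. Round $\ell$ can thus afford columns of weight up to about $w/(d-1)^\ell$. A round that uses $M\gg n$ columns divides the squared Euclidean error by $M/n$. We show that the product of these factors is essentially the whole price of sparsity.

The closest earlier work is by Guruswami, Manohar and Mosheiff \cite{GMM}. For random signed biregular matrices with $n/N$ constant, they use cancellation along a tree to find $\ell_2$-compressible kernel vectors, and they bound the compressibility up to constants in the exponent. That cancellation idea underlies our lower bound. Here $N/n$ is unbounded, each round draws on a different pool of columns, and we obtain the exact constant. A different failure of $\ell_1$ minimization on $1$-sparse vectors, caused by heavy-tailed entries, appears in \cite{LM}. Our proofs also borrow the use of fresh batches from the golfing scheme \cite{Gross}, the growth of sets through an expander from \cite{GLR}, and the closure of a set from proof complexity \cite{ABRW}.

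\paragraph{Contributions:}
\begin{enumerate}
\item A robust, uniform recovery guarantee for arbitrary weights in terms of an \emph{effective sparsity}, see Definition~\ref{def:eff} and Theorem~\ref{thm:rec}.
\item A converse in terms of the same quantity, which applies to each individual signal, see Theorem~\ref{thm:fail}.
\item For polynomial weights, the logarithm of the best compression ratio $N/n$ up to a factor $1+o(1)$, at every degree $3\le d=o(n)$, see Theorem~\ref{thm:poly}.
\end{enumerate}

\section{Preliminaries}

\subsection{Notation \& definitions}

Throughout, $N\to\infty$. The integers $n$ and $d$, the weights and the signals may depend on $N$, subject to
\[
3\le d=o(n),\qquad n\le N,\qquad 1\le\om_1\le\dots\le\om_N .
\]
The columns $\ba_1,\dots,\ba_N$ of $\A\in\{0,1\}^{n\times N}$ are independent, and each has $d$ ones in uniformly random positions. This is the ensemble used in \cite{Bah}. We write $\Gamma(\cT)$ for the set of rows met by the columns in $\cT\subseteq[N]$, and $\bv_\cT$ for $\bv$ with its entries outside $\cT$ set to zero. Logarithms are natural, and ``w.h.p.'' means with probability $1-o(1)$. The letters $C,c_0$ denote positive absolute constants that may change from line to line. Inequalities are asserted for large $N$.

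We use expansion in the following standard form.

\begin{lemma}\label{lem:exp}
Fix $c>1$. Suppose that $1\le K\le M\le N$ and $(M/K)(d^2K/n)^c\to0$. Then w.h.p., for all $\cT\subseteq[M]$ with $|\cT|\le K$ and all $\bv$,
\begin{equation}\label{eq:exp}
|\Gamma(\cT)|\ge(d-c)|\cT|,\qquad\|\A\bv_\cT\|_1\ge(d-2c)\|\bv_\cT\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
Expose the $dk$ ones of $k$ given columns one at a time. Each lands in an occupied row with conditional probability at most $2dk/n$. By Chernoff's bound, this happens $ck$ or more times with probability at most $(2ed^2k/n)^{ck}$. The first inequality therefore fails with probability at most $\sum_{1\le k\le K}[(eM/k)(2ed^2k/n)^c]^k$. The bracket increases with $k$ and is $o(1)$ at $k=K$, so the sum is $o(1)$.

The second inequality follows from the first by \cite{BGIKS}: if all sets of at most $K$ columns expand by a factor $(1-\theta)d$, then $\|\A\bu\|_1\ge(1-2\theta)d\|\bu\|_1$ for all $K$-sparse $\bu$.
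\end{proof}

\subsection{Weighted sparsity}

A vector is \emph{weighted $s$-sparse} if its support has $\om(\cS)\le s$. As in \cite{Bah}, $\A$ has the \emph{weighted robust null space property} ($\om$-RNSP) of order $s$, with constants $\rho<1$ and $\tau$, if
\begin{equation}\label{eq:rnsp}
\|\bv_\cS\|_{\om,1}\le\rho\|\bv_{\cS^c}\|_{\om,1}+\tau\sqrt s\,\|\A\bv\|_1\qquad\text{for all }\bv\in\RR^N
\end{equation}
whenever $\om(\cS)\le s$. If $\widehat\x$ solves \eqref{wl1}, then $\bv=\widehat\x-\x$ satisfies $\|\A\bv\|_1\le2\eta$ and $\|\bv_{\cS^c}\|_{\om,1}\le\|\bv_\cS\|_{\om,1}+2\|\x_{\cS^c}\|_{\om,1}$. So \eqref{eq:rnsp} for a set $\cS$ gives the usual bound
\begin{equation}\label{eq:err}
\|\widehat\x-\x\|_{\om,1}\le\frac{2(1+\rho)}{1-\rho}\|\x_{\cS^c}\|_{\om,1}+\frac{4\tau}{1-\rho}\sqrt s\,\eta .
\end{equation}
We say that $\x$ is \emph{recovered} if it is the unique solution of \eqref{wl1} with $\y=\A\x$ and $\eta=0$.

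Let $\nu(w)=|\{j:\om_j\le w\}|$, and let $\bv_{>w}$ be the restriction of $\bv$ to $\{j:\om_j>w\}$. For real $0<m\le N$ put $\om_m=\om_{\lceil m\rceil}$.

\begin{definition}[Effective sparsity]\label{def:eff}
For $0<m\le N$ and $b>1$, the penalty of a weight $w$ and the effective sparsity of a set $\cS$ are
\[
\Lambda_{m,b}(w)=\prod_{\ell\ge1}\max\Big\{1,\frac{\nu(w/b^\ell)}{m}\Big\},\qquad
\Omega_{m,b}(\cS)=\sum_{i\in\cS}\frac{\om_i^2}{\om_m^2}\,\Lambda_{m,b}(\om_i).
\]
\end{definition}

The penalty is nondecreasing in $w$ and nonincreasing in $m$ and $b$. For integers $j\ge0$,
\begin{equation}\label{eq:shift}
\Lambda_{m,b}(b^jw)\le(N/m)^j\Lambda_{m,b}(w).
\end{equation}

\section{Theoretical results}

Informally, signals supported on $\cS$ are recovered exactly when $\Omega_{n,d-1}(\cS)<n$. The two theorems that make this precise allow a factor $N^\e$ in the inequality, a power $1\pm\e$ in the base, and a factor
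\[
L=\log^{13}N
\]
in the first subscript. For polynomial weights these allowances do not affect the leading constant.

\subsection{Robust weighted sparse recovery guarantees}

\begin{theorem}\label{thm:rec}
Fix $\e,\rho\in(0,1)$, and suppose that $d\to\infty$ or $n=N^{1-o(1)}$. Put $m=n/L$ and $b=(d-1)^{1-\e}$. Then w.h.p., for every $\cS\subseteq[N]$ with
\begin{equation}\label{eq:suff}
\Omega_{m,b}(\cS)\le nN^{-\e}
\end{equation}
and every $\bv\in\RR^N$,
\[
\|\bv_\cS\|_{\om,1}\le\rho\|\bv_{\cS^c}\|_{\om,1}+C_\e\sqrt{\om(\cS)/d}\;\|\A\bv\|_1 ,
\]
where $C_\e$ depends only on $\e$. Hence \eqref{eq:err} holds for all such $\cS$, with $s=\om(\cS)$ and $\tau=C_\e/\sqrt d$.
\end{theorem}

The proof rests on three lemmas. In all of them we abbreviate
\[
\zeta=\|\A\bv\|_1/\sqrt d,\qquad V=\|\bv\|_{\om,1}.
\]
The first says that on sets of more than $n/d^2$ columns, the kernel is spread almost as well as a Gaussian one. It is proved in the Appendix.

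\begin{lemma}\label{lem:large}
W.h.p., for all $\bv\in\RR^N$ and $\cT\subseteq[N]$,
\[
\|\bv_\cT\|_1\le\log^4N\,\Big(\sqrt{|\cT|/n}+1/d\Big)\big(\|\bv\|_1+\zeta\big)+\zeta .
\]
\end{lemma}

The second disposes of the lightest columns.

\begin{lemma}\label{lem:light}
Let $m_0=n/\log^{11}N$. W.h.p., $\|\bv\|_1+\zeta\le7(V/\om_{m_0}+\zeta)$ for all $\bv$.
\end{lemma}

\begin{proof}
Let $\cJ=\{j:j\le m_0\}$, so that $\|\bv_{\cJ^c}\|_1\le V/\om_{m_0}$. We may assume $\cJ\ne\emptyset$. If $d\ge\log^5N$, Lemma~\ref{lem:large} gives $\|\bv_\cJ\|_1\le\frac12(\|\bv\|_1+\zeta)+\zeta$, and so $\|\bv\|_1\le2\|\bv_{\cJ^c}\|_1+3\zeta$. If $d<\log^5N$, Lemma~\ref{lem:exp} applies with $M=K=|\cJ|$ and $c=5/4$. It gives
\[
\tfrac d6\|\bv_\cJ\|_1\le\|\A\bv_\cJ\|_1\le\|\A\bv\|_1+d\|\bv_{\cJ^c}\|_1,
\]
and so $\|\bv\|_1\le7\|\bv_{\cJ^c}\|_1+6\zeta$.
\end{proof}

The third lemma is deterministic. It shows that mass on a small set forces more mass either on a neighbourhood of light columns or on heavy columns. Let $\Delta(w)$ be the largest number of ones in a row of the first $\nu(w)$ columns.

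\begin{lemma}\label{lem:step}
Let $h\ge1$ be an integer, $0<\gamma\le1/4$, and $B=(d-h-2\gamma)/h>0$. Suppose that \eqref{eq:exp} holds with $c=h+\gamma$ for all sets of at most $K$ columns. If $\cT\neq\emptyset$, $3h|\cT|\le K$ and $w\ge0$, then there is $\cT'\supseteq\cT$ with $|\cT'|\le3h(1+d\Delta(w))|\cT|$ such that, for all $\bv$,
\[
B\|\bv_\cT\|_1\le\|\bv_{\cT'}\|_1+\|\bv_{>w}\|_1+\|\A\bv\|_1 .
\]
\end{lemma}

\begin{proof}
Start with $\cU=\cT$. While some column outside $\cU$ has more than $h$ ones in $\Gamma(\cU)$, add it to $\cU$. After $j$ additions, $|\Gamma(\cU)|\le d|\cU|-(h+1)j$. If $j$ reached $2h|\cT|$, then \eqref{eq:exp} would give $2h(h+1)\le(h+\gamma)(2h+1)$, which is false. So the process ends with $|\cU|\le3h|\cT|$.

Let $\cT'$ consist of $\cU$ and all columns of weight at most $w$ that meet $\Gamma(\cU)$. It has the stated size. Restricting $\A\bv$ to the rows $\Gamma(\cU)$, we get
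\[
(d-2c)\|\bv_\cU\|_1\le\|\A\bv_\cU\|_1\le\|\A\bv\|_1+h\|\bv_{\cT'\setminus\cU}\|_1+h\|\bv_{>w}\|_1 .
\]
Add $h\|\bv_\cU\|_1$ to both sides and divide by $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
\emph{Parameters.} Put $K=n/(d^2N^{\e/2})$ and $\Lambda=\Lambda_{m,b}$. By passing to subsequences, it suffices to treat two cases.
\begin{itemize}
\item If $d\to\infty$, take $h=\lceil2/\e\rceil$, $\gamma=1/4$ and $g=1$. Then $b/B\to0$.
\item If $d$ is constant and $n=N^{1-o(1)}$, take $h=1$ and fix $0<\gamma\le1/4$ with $B=d-1-2\gamma>b$. Let $g$ be a sufficiently large fixed integer power of $b$.
\end{itemize}
In both cases, using \eqref{eq:shift} for the last inequality,
\begin{equation}\label{eq:par}
B-1\ge\frac d{6h},\qquad\frac{60}g\sum_{\ell\ge1}(b/B)^\ell\le\frac\rho3,\qquad\Lambda(gw)\le N^{o(1)}\Lambda(w)\ \text{ uniformly in }w.
\end{equation}
With $c=h+\gamma$, we also have $(N/K)N^{-c\e/2}\to0$ in both cases, provided $K\ge1$. So the hypothesis of Lemma~\ref{lem:step} holds w.h.p.\ by Lemma~\ref{lem:exp}. For $K<1$ that hypothesis is vacuous.

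Chernoff's bound, with a union bound over rows and values of $\nu$, gives w.h.p.\ $\Delta(w)\le C(d\nu(w)/n+\log N)$ for all $w$. If $w\ge\om_{m_0}$ then $\nu(w)\ge m_0=m\log^2N$, and hence
\begin{equation}\label{eq:growth}
3h(1+d\Delta(w))\le Chd^2\log N\,\frac{\nu(w)}{m_0}\le B^2\,\frac{\nu(w)}m .
\end{equation}
Assume these events and those of Lemmas~\ref{lem:large} and~\ref{lem:light}. The rest of the proof is deterministic. Fix $\cS$ and $\bv$, and define the nonincreasing function
\[
f(w)=\|\bv_{>w}\|_1+\frac{14V}{\om_{m_0}}\,1_{\{w<\om_{m_0}\}},\qquad\text{so that}\qquad\int_0^\infty f(w)\,dw=15V .
\]

\emph{One weight class.} Let $W$ be a power of $2$ for which $\cT_0=\{i\in\cS:W/2<\om_i\le W\}$ is nonempty. Put $w_\ell=gW/(2b^\ell)$. As long as $3h|\cT_{\ell-1}|\le K$ and $w_\ell\ge\om_{m_0}$, let $\cT_\ell$ be the set that Lemma~\ref{lem:step} produces from $\cT_{\ell-1}$ and $w_\ell$. Let $\cT_R$, $R\ge0$, be the last set. By that lemma and \eqref{eq:growth},
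\begin{gather}
\|\bv_{\cT_0}\|_1\le B^{-R}\|\bv_{\cT_R}\|_1+\sum_{\ell=1}^RB^{-\ell}\big(f(w_\ell)+\sqrt d\,\zeta\big),\label{eq:iter}\\
|\cT_R|\le B^{2R}\,|\cT_0|\,\Lambda(gW/2).\label{eq:size}
\end{gather}
Put $\theta_W=N^{\e/3}\big(|\cT_0|\Lambda(gW/2)/n\big)^{1/2}$. The process can stop for two reasons.

If $3h|\cT_R|>K$, then $1/d\le N^{\e/4}\sqrt{3h|\cT_R|/n}$. We apply Lemma~\ref{lem:large} to $\cT_R$, and the factor $B^{-R}$ cancels the square root of $B^{2R}$ in \eqref{eq:size}. Together with the trivial bound $\|\bv_{\cT_R}\|_1\le\|\bv\|_1$ and Lemma~\ref{lem:light}, this yields
\[
B^{-R}\|\bv_{\cT_R}\|_1\le\min\{1,\theta_W\}(\|\bv\|_1+\zeta)+\zeta\le7\theta_WV/\om_m+8\zeta .
\]
Otherwise $w_{R+1}<\om_{m_0}$ and Lemma~\ref{lem:step} still applies to $\cT_R$. With Lemma~\ref{lem:light} it gives
\[
B\|\bv_{\cT_R}\|_1\le2\|\bv\|_1+\sqrt d\,\zeta\le f(w_{R+1})+(14+\sqrt d)\zeta .
\]
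In either case, \eqref{eq:iter} and $\sum_{\ell\ge1}B^{-\ell}\le6h/d$ imply
\begin{equation}\label{eq:class}
\|\bv_{\cT_0}\|_{\om,1}\le\sum_{\ell\ge1}B^{-\ell}\,Wf\Big(\frac{gW}{2b^\ell}\Big)+7\,\frac{W\theta_W}{\om_m}\,V+C_\e W\zeta .
\end{equation}

\emph{Summing the classes.} By Lemma~\ref{lem:light}, the classes with $W<\om_m/N$ together contribute at most
\[
\min\big\{\om_m/N,\sqrt{\om(\cS)}\big\}\,\|\bv\|_1\le7V/N+7\sqrt{\om(\cS)}\,\zeta
\]
to $\|\bv_\cS\|_{\om,1}$. By \eqref{eq:suff}, every class has $W\le2\sqrt n\,\om_m$. So only $O(\log N)$ classes remain, and we sum \eqref{eq:class} over them.

For $a>0$, monotonicity gives $Wf(aW)\le\frac2a\int_{aW/2}^{aW}f$, and therefore $\sum_WWf(aW)\le30V/a$. By \eqref{eq:par}, the first terms of \eqref{eq:class} sum to at most $\rho V/3$. Next, by \eqref{eq:suff} and \eqref{eq:par},
\[
W^2|\cT_0|\Lambda(gW/2)\le4\sum_{i\in\cT_0}\om_i^2\Lambda(g\om_i)\le N^{-\e+o(1)}\,n\,\om_m^2 .
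\]
Thus $W\theta_W/\om_m\le N^{-\e/6+o(1)}$, and the second terms sum to $o(1)V$. Finally, $\sum_WW\le4\sqrt{\om(\cS)}$. Altogether
\[
\|\bv_\cS\|_{\om,1}\le\tfrac\rho2V+C_\e\sqrt{\om(\cS)}\,\zeta .
\]
Substituting $V=\|\bv_\cS\|_{\om,1}+\|\bv_{\cS^c}\|_{\om,1}$ and rearranging proves the theorem.
\end{proof}

\subsection{Sample complexity}

The converse concerns a signal fixed before $\A$ is drawn. It holds whatever the signs and sizes of the nonzero entries.

\begin{theorem}\label{thm:fail}
Fix $\e\in(0,1)$. Put $m=nL$ and $b=(d-1)^{1+\e}$, and assume $m\le N$. Let $\x$ be a deterministic vector with support $\cS$. Then w.h.p.\ $\x$ is not recovered if either
\begin{itemize}
\item[(i)] $\Omega_{m,b}(\cS)\ge nN^\e$, and $d\to\infty$ or $n=N^{1-o(1)}$; or
\item[(ii)] $\sum_{i\in\cS}(\om_i/\om_m)^2\Lambda_{m,b}(\om_i/g)\ge nN^\e$ for some $g=g(N)\ge1$ with $gd\to\infty$.
\end{itemize}
\end{theorem}

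We first analyse one round of cancellation. Let $p=d/n$ and $q=(d-1)/(n-1)\le p$. A column $\ba$ has second moment matrix $\Sig=\EE\,\ba\ba^T=p((1-q)\mathbf I+q\one\one^T)$. Direct computation gives
\begin{equation}\label{eq:sig}
\Sig^{-1}=\frac{\mathbf I-(q/d)\one\one^T}{p(1-q)},\qquad
\ba^T\Sig^{-1}\br=\frac{\ba^T\br-q\one^T\br}{p(1-q)},\qquad
\ba^T\Sig^{-1}\ba=n .
\end{equation}
We measure a residual $\br\in\RR^n$ in two ways:
\[
\|\br\|_*^2=\br^T\Sig^{-1}\br,\qquad\Psi(\br)=\|\br\|_1+|\one^T\br| .
\]

\begin{lemma}\label{lem:round}
Fix $\br\in\RR^n$ and $\cJ\subseteq[N]$ with $|\cJ|=M\ge n\log N$. Let $z_j=\ba_j^T\Sig^{-1}\br/M$ for $j\in\cJ$ and $z_j=0$ otherwise, and let $\br'=\br-\A\z$. Then, uniformly in $\br$ and $\cJ$,
\[
\EE\|\z\|_1\le2\Psi(\br),\qquad\EE\|\br'\|_*^2\le\frac nM\|\br\|_*^2,\qquad\EE\Psi(\br')\le(1+o(1))(d-1)\Psi(\br).
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:sig} and $\EE|\ba^T\br|\le p\|\br\|_1$.

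The vector $\A\z$ is the average of $M$ independent copies of $(\ba^T\Sig^{-1}\br)\ba$, which has mean $\br$. Also $\EE(\ba^T\Sig^{-1}\br)^2=\|\br\|_*^2$. Since $\|\ba\|_*^2=n$, the second bound follows.

Put $\lambda=Mp(1-q)$, which tends to infinity. Since $\one^T\ba=d$, the same variance computation gives $\EE(\one^T\br')^2\le d^2\|\br\|_*^2/M\le d^2\|\br\|_1^2/\lambda$. Hence $\EE|\one^T\br'|\le o(d)\|\br\|_1$. Let $\A_\cJ$ be the submatrix with columns $\cJ$, and $\mathbf D$ the diagonal matrix of its row sums. Then
\[
\br'=\Big(\mathbf I-\frac{\mathbf D}\lambda\Big)\br-\frac{\A_\cJ\A_\cJ^T-\mathbf D}\lambda\,\br+\frac{q\,\one^T\br}\lambda\,\A_\cJ\one .
\]
Each $D_{ii}$ is binomial with mean $Mp=(1+o(1))\lambda$, so the first term has expected $\ell_1$ norm $o(1)\|\br\|_1$. Column $i$ of $\A_\cJ\A_\cJ^T-\mathbf D$ is nonnegative with sum $(d-1)D_{ii}$, so the second term has expected $\ell_1$ norm at most $(d-1)\|\br\|_1/(1-q)$. The third has $\ell_1$ norm $qn|\one^T\br|/(1-q)=(1+o(1))(d-1)|\one^T\br|$. Adding these estimates proves the last bound.
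\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Condition (i) implies (ii) with $\e/2$ in place of $\e$. Indeed, take $g=1$ if $d\to\infty$. If $n=N^{1-o(1)}$, take $g=b^j$ with $j\to\infty$ slowly and use \eqref{eq:shift}. So assume (ii).

If $|\cS|>n$, some nonzero $\bv\in\ker\A$ is supported in $\cS$. For small $t>0$, one of $\x\pm t\bv$ then has weighted norm at most that of $\x$. So assume also $|\cS|\le n$.

\emph{Choice of a weight class.} We find $W>0$, a set $\cT\subseteq\cS$ of $k\ge1$ indices with weights in $(W/2,W]$, and an integer $0\le R\le\log_2(2N)$ with the following property. The numbers $w_\ell=W/(gb^\ell)$ satisfy $\nu(w_\ell)>m$ for $1\le\ell\le R$, and
\begin{equation}\label{eq:big}
kW^2P\ge N^{\e/2}\,n\,\om_m^2,\qquad\text{where }P=\prod_{\ell=1}^R\frac{\nu(w_\ell)}m .
\end{equation}
If some $i\in\cS$ has $\om_i\ge N\om_m$, take $\cT=\{i\}$, $W=\om_i$ and $R=0$. Suppose not. Indices with $\om_i\le\om_m$ have penalty $1$, so they contribute at most $n$ to the sum in (ii). The others fall into $\lceil\log_2N\rceil$ classes with $W=2^j\om_m\le2N\om_m$. Take the class with the largest contribution, and let $R$ be the number of $\ell\ge1$ with $\nu(w_\ell)>m$. Each such $\ell$ has $w_\ell\ge\om_m$, so $R\le\log_2(2N)$. Now $P=\Lambda_{m,b}(W/g)$, and \eqref{eq:big} follows.

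\emph{Batches.} Choose $\cJ_0\subseteq[\lceil m\rceil]\setminus\cT$ of size $\lceil n\log^2N\rceil$. Then, for $\ell=R,\dots,1$, choose $\cJ_\ell\subseteq[\nu(w_\ell)]$ of size $M_\ell=\lceil\nu(w_\ell)/\log^2N\rceil$, disjoint from $\cT$ and from the sets already chosen. There is room, since $n+|\cJ_0|+RM_\ell=o(\nu(w_\ell))$. These sets are deterministic, and $M_\ell/n\ge\max\{\log N,\nu(w_\ell)/m\}$.

\emph{Cancellation.} Let $\bu=\operatorname{sign}(\x_\cT)$ and $\br_0=\A\bu$. Then $\Psi(\br_0)\le2dk$. For $i\ne j$ we have $\EE\,\ba_i^T\Sig^{-1}\ba_j=p^2\one^T\Sig^{-1}\one=1$, so $\EE\|\br_0\|_*^2\le kn+k^2\le2kn$.

For $\ell=1,\dots,R$, apply Lemma~\ref{lem:round} to $\br_{\ell-1}$ and $\cJ_\ell$ to obtain $\z_\ell$ and $\br_\ell=\br_{\ell-1}-\A\z_\ell$. We may do so conditionally on $\br_{\ell-1}$, which is independent of the columns in $\cJ_\ell$. With $B=(d-1)^{1+\e/2}$ we get
\[
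\EE\Psi(\br_\ell)\le2dkB^\ell,\qquad\EE\|\z_\ell\|_1\le4dkB^{\ell-1}\le6kB^\ell,\qquad\EE\|\br_R\|_*^2\le2kn/P .
\]
The weights on $\cJ_\ell$ are at most $w_\ell$. Since $gd\to\infty$, it follows that
\begin{equation}\label{eq:cost}
\EE\sum_{\ell=1}^R\|\z_\ell\|_{\om,1}\le\frac{6kW}{g\,((d-1)^{\e/2}-1)}=o(kW).
\end{equation}

\emph{The last residual.} We use the matrix Chernoff bound \cite{Tropp}. If independent positive semidefinite $n\times n$ matrices have norm at most $a$, and their means sum to $\mu\mathbf I$, then their sum dominates $\frac\mu2\mathbf I$ except with probability at most $ne^{-\mu/(8a)}$. Apply this to $\Sig^{-1/2}\ba_j\ba_j^T\Sig^{-1/2}$, $j\in\cJ_0$, with $a=n$ and $\mu=|\cJ_0|$. W.h.p., $\A_{\cJ_0}\A_{\cJ_0}^T\succeq\frac12|\cJ_0|\Sig$.

On this event, the solution of $\A\z_0=\br_R$ supported in $\cJ_0$ with least $\ell_2$ norm has $\|\z_0\|_2^2\le2\|\br_R\|_*^2/|\cJ_0|$. Hence $\|\z_0\|_{\om,1}\le\sqrt2\,\om_m\|\br_R\|_*$. By \eqref{eq:big},
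\begin{equation}\label{eq:cost0}
\EE\,\om_m\|\br_R\|_*\le\om_m\sqrt{2kn/P}\le\sqrt2\,kWN^{-\e/4}.
\end{equation}
The vector $\z=\z_0+\dots+\z_R$ satisfies $\A\z=\A\bu$. By \eqref{eq:cost}, \eqref{eq:cost0} and Markov's inequality, w.h.p.\ $\|\z\|_{\om,1}=o(kW)$, whereas $\|\bu\|_{\om,1}\ge kW/2$. For small $t>0$, the vector $\x-t\bu+t\z$ is feasible and
\[
\|\x-t\bu+t\z\|_{\om,1}\le\|\x\|_{\om,1}-t\|\bu\|_{\om,1}+t\|\z\|_{\om,1}<\|\x\|_{\om,1}.\qedhere
\]
\end{proof}

We now evaluate both theorems for polynomial weights.

\begin{theorem}\label{thm:poly}
Fix $\alpha,a>0$, $0\le\kappa<1$ and $\delta,\rho\in(0,1)$. Let $\om_i=i^{\alpha/2}$, $s=N^{\alpha+\kappa}$, and
\begin{equation}\label{eq:xi}
\xi_*=\min_{J\in\mathbb Z_{\ge0}}\frac{(1-\kappa)\log N+\alpha^{-1}J(J+1)\log(d-1)}{J+1+\alpha}.
\end{equation}
\begin{itemize}
\item[(a)] If $n\ge Ne^{-(1-\delta)\xi_*}$, then w.h.p.\ $\A$ has the $\om$-RNSP of order $s$ with constants $\rho$ and $\tau=O(1/\sqrt d)$. In particular, every weighted $s$-sparse vector is recovered.
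\item[(b)] If $n\le Ne^{-(1+\delta)\xi_*}$, then any given vector with at least $aN^\kappa$ nonzero entries at indices $i\ge N/2$ is w.h.p.\ not recovered. For $a\le1/2$ this includes the weighted $s$-sparse vectors whose support is the last $\lfloor N^\kappa\rfloor$ indices.
\end{itemize}
If $d=N^{o(1)}$, then $\xi_*=(2+o(1))\sqrt{\alpha^{-1}(1-\kappa)\log N\,\log(d-1)}$.
\end{theorem}

\begin{proof}
Let $\beta=(2/\alpha)\log(d-1)$ and
\[
F(\xi,\beta)=(1+\alpha)\xi+\sum_{\ell\ge1}(\xi-\ell\beta)_+=\max_{J\in\mathbb Z_{\ge0}}\Big((J+1+\alpha)\xi-\tfrac12\beta J(J+1)\Big).
\]
This function is increasing in $\xi$, nonincreasing in $\beta$, and homogeneous of degree one. By \eqref{eq:xi}, $F(\xi_*,\beta)=(1-\kappa)\log N$. Considering $J\le\sqrt{\log N}$ and $J>\sqrt{\log N}$ separately shows that $\xi_*$ is at least a constant times $\sqrt{\log N}$. In particular $\log\log N=o(\xi_*)$.

If $d=N^{o(1)}$, the minimizing $J$ in \eqref{eq:xi} tends to infinity. For such $J$ the quotient is $(1+o(1))\big((1-\kappa)J^{-1}\log N+\beta J/2\big)$, and minimizing gives the last assertion of the theorem.

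(a) Take $\e=\delta(1-\kappa)/2$, with $m$ and $b$ as in Theorem~\ref{thm:rec}. Then $\xi=\log(N/m)\le(1-\delta/2)\xi_*$. We have $\om_m^2\ge m^\alpha$ and $\nu(\om_i/b^\ell)\le Ne^{-\ell(1-\e)\beta}$. So every $\cS$ with $\om(\cS)\le s$ satisfies
\[
\frac{\Omega_{m,b}(\cS)}n\le\frac{s\,\Lambda_{m,b}(\om_N)}{m^{1+\alpha}}\le N^{\kappa-1}e^{F(\xi,(1-\e)\beta)}\le N^{\kappa-1}e^{(1-\delta/2)F(\xi_*,\beta)}=N^{-\e}.
\]
Along any subsequence on which $d$ is bounded, $\xi_*=O(\sqrt{\log N})$ and thus $n=N^{1-o(1)}$. Hence every subsequence has a further subsequence to which Theorem~\ref{thm:rec} applies, and (a) follows.

(b) Take $\e=\delta(1-\kappa)/3$ and $g=\log N$, with $m$ and $b$ as in Theorem~\ref{thm:fail}. Then $\xi=\log\big(N/(4mg^{2/\alpha})\big)\ge(1+\delta/2)\xi_*$, and in particular $m\le N$. For $i\ge N/2$ we have $(\om_i/\om_m)^2\ge e^{\alpha\xi}$. Since $\nu(\om_i/(gb^\ell))=\lfloor i(gb^\ell)^{-2/\alpha}\rfloor$, the $\ell$th factor of $\Lambda_{m,b}(\om_i/g)$ is at least $\exp\big((\xi-\ell(1+\e)\beta)_+\big)$. Also $1/n\ge e^\xi/N$. Therefore
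\[
\frac1n\sum_{i\in\cS}\frac{\om_i^2}{\om_m^2}\Lambda_{m,b}(\om_i/g)\ge aN^{\kappa-1}e^{F(\xi,(1+\e)\beta)}\ge aN^{\delta(1-\kappa)/2}\ge N^\e ,
\]
and Theorem~\ref{thm:fail}(ii) applies.
\end{proof}

\begin{remark}\label{rem}
Take the weights $\om_i=i^{1/5}$ and the degree $d=\lceil2\log N\rceil$ from the experiments of \cite{Bah}, with $s=N^{2/5}$ and $n=\lceil\sqrt N\rceil$. By Lemma~\ref{lem:exp}, w.h.p.\ all sets of at most $2s$ columns expand by the factor $d-7=(1-o(1))d$. Yet by Theorem~\ref{thm:poly}(b), the last standard basis vector, which is weighted $s$-sparse, is not recovered. So Theorems 3.1 and 3.2 of \cite{Bah} fail as stated. The step from (21) to (22) there replaces the weight of one column by the weights of other columns meeting the same row, and these may be far smaller.
\end{remark}

\subsection{Discussion on the choice of weights}\label{sec:disc}

\begin{itemize}
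\item {\bf Uniform weights.} Here $\Omega_{m,b}(\cS)=|\cS|$. For $d\to\infty$, Theorem~\ref{thm:rec} recovers all $k$-sparse vectors from $kN^\e$ rows, in line with \cite{BGIKS}.

\item {\bf Weights of small range.} If $\om_N/\om_{n/L}<(d-1)^{1-\e}$, every penalty in Theorem~\ref{thm:rec} equals $1$. Condition \eqref{eq:suff} becomes $n\ge N^\e\om(\cS)/\om_{n/L}^2$, which is linear in the weighted sparsity up to the factor $N^\e$. The experiments of \cite{Bah} have $N=2^{10}$, $\om_N/\om_1=4$ and $d\ge14$. No penalty arises at those values, which is consistent with the Gaussian-like behaviour reported there.

\item {\bf Polynomially growing weights.} In the setting of Theorem~\ref{thm:poly}, put $k_*=s^{1/(1+\alpha)}$. The set $[\lfloor k_*\rfloor]$ has $\om(\cS)\le s$, so every method needs $\lfloor k_*\rfloor$ rows. Every set with $\om(\cS)\le s$ has at most $2k_*$ elements, so unweighted decoding needs only $k_*N^{o(1)}$ rows of $\A$ when $d\to\infty$.

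A Gaussian matrix needs only $O(k_*\log N)$ rows for \eqref{wl1}. Indeed, with $k=\lceil9k_*\rceil$, its kernel vectors w.h.p.\ obey $\|\bv_\cT\|_2\le\|\bv\|_1/(2\sqrt k)$ for all $|\cT|\le k$ \cite{FR}. This gives $\|\bv\|_1\le2\|\bv\|_{\om,1}/\om_k$, and then $\|\bv_\cS\|_{\om,1}\le\sqrt s\|\bv_\cS\|_2\le\|\bv\|_{\om,1}/3$.

The rate $k_*$ corresponds to the term $J=0$ in \eqref{eq:xi}. That term is the minimum exactly when
\[
d-1\ge N^{\alpha(1-\kappa)/(2+2\alpha)} .
\]
Below this degree the exponent has infinitely many breakpoints. For example, let $\alpha=1$, $\kappa=0$ and $d=N^\gamma$. The exponent of $n$ is $1/2$ for $1/4\le\gamma<1/2$, is $2(1-\gamma)/3$ for $1/10\le\gamma\le1/4$, and tends to $1$ as $\gamma\to0$.

The signals that fail are typical for the prior. As in the model of \cite{Bah}, let the chance of an index be inversely proportional to its squared weight, say by including $i$ independently with probability $\min\{1,s/(N\om_i^2)\}$. For $\kappa>0$ the support w.h.p.\ contains at least $N^\kappa/3$ indices $i\ge N/2$, so Theorem~\ref{thm:poly}(b) applies.

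\item {\bf Prior support estimates.} Give weight $1$ to an estimate of size $M$ and weight $W$ to the other indices. Suppose $k\ge1$ elements of $\cS$ lie outside the estimate. Let $d$ and $W$ be fixed positive powers of $N$, with $\log W/\log d$ strictly between the integers $J$ and $J+1$. For small $\e$, the effective sparsity is $|\cS|-k+kW^2(M/m)^J$ if $m\le M$, and at most $|\cS|$ if $m>M$. Within the range $d=o(n)$, the threshold for $n$ is therefore
\[
\max\Big\{|\cS|,\ \min\big\{M,\ (kW^2M^J)^{1/(J+1)}\big\}\Big\}
\]
up to a factor $N^{o(1)}$. Each time $W$ passes a power of $d$, the innermost term jumps towards the size of the whole estimate.
\end{itemize}

\section{Conclusion}

With a sparse random matrix, weighted $\ell_1$ minimization is governed by the effective sparsity of Definition~\ref{def:eff}. Weights whose range is below the column degree carry no penalty. Polynomial weights can remove almost all of the compression, unless the degree is an explicit power of $N$. The results are asymptotic, the general criterion does not resolve factors $N^{o(1)}$, and we make no claim about sparse matrices designed with the weights in mind.

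\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
Let $k=|\cT|\ge1$. The claim is trivial unless $d>\log^4N$ and $k<n/\log^8N$, which we assume. Put $p=d/n$ and $\At=\A-p\one\one^T$. The columns $\widetilde\ba_j$ of $\At$ have mean zero, are orthogonal to $\one$, and have $\ell_1$ norm at most $2d$. The vector $\At\bv$ is $\A\bv$ minus its average entry, so $\|\At\bv\|_1\le2\|\A\bv\|_1$. For $t\ge1$ define
\[
D_t=\min\big\{d,\sqrt{nd/t}\big\},\qquad\lambda_t=C\log N\,\big(D_t\sqrt{t/n}+1\big).
\]
Then $D_t$ is nonincreasing and $\lambda_t$ is nondecreasing in $t$.

\emph{Two estimates on a net.} Consider nonzero $\bu\in\RR^N$ with entries in $N^{-2}\mathbb Z\cap[-1,1]$. Let $t$ be the size of its support and $\theta$ its least nonzero modulus. Put $\cU=\{i:\theta\le|u_i|\le2\theta\}$ and $\y=\operatorname{sign}(\At\bu)$. We claim that w.h.p., for all such $\bu$,
\begin{gather}
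\|\At\bu\|_1\ge c_0D_t\,\theta|\cU|-C\theta t\sqrt{d\log N},\label{eq:low}\\
\sum_{j\in\cJ}|\langle\widetilde\ba_j,\y\rangle|\le t\lambda_t\quad\text{whenever }|\cJ|\le t\text{ and }\cJ\cap\operatorname{supp}\bu=\emptyset.\label{eq:up}
\end{gather}
For each $t$ there are at most $N^{4t}$ vectors $\bu$, and at most $N^{2t}$ choices of $\cJ$ with signs attached. So a failure probability of $N^{-7t}$ for each choice suffices.

For \eqref{eq:low}, condition on the columns outside $\cU$. Then $\At\bu=\mathbf w+\mathbf X$, where $\mathbf w$ is fixed and $\mathbf X=\At\bu_\cU$ has mean zero. With an independent copy $\mathbf X'$,
\[
2\,\EE\|\mathbf w+\mathbf X\|_1\ge\EE\|\mathbf X-\mathbf X'\|_1\ge\EE\|\mathbf X\|_1=n\,\EE|X_1| .
\]
Here $X_1=\sum_{i\in\cU}(\delta_i-p)u_i$ with independent Bernoulli$(p)$ variables $\delta_i$. Its variance $\sigma^2$ is at least $p\theta^2|\cU|/2$, and $\EE X_1^4\le3\sigma^4+4\theta^2\sigma^2$. H\"older's inequality gives
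\[
\EE|X_1|\ge\sigma^3/(\EE X_1^4)^{1/2}\ge c_0\min\{\sigma,\sigma^2/\theta\}\ge c_0D_t\,\theta|\cU|/n .
\]
Now expose the at most $dt$ ones of the columns in $\cU$ one at a time. Transposing two entries of one such column changes $\|\At\bu\|_1$ by at most $4\theta$, so the Doob martingale has increments at most $4\theta$. Azuma's inequality gives \eqref{eq:low} with the required probability.

For \eqref{eq:up}, condition on the columns in $\operatorname{supp}\bu$. Outside the at most $dt$ rows that they meet, $\y$ is constant. Subtracting this constant leaves each $\langle\widetilde\ba_j,\y\rangle$ unchanged, and gives a vector bounded by $2$ with at most $\min\{n,dt\}$ nonzero entries. Each inner product is a centred sum of $d$ of its entries, sampled without replacement and independently for different $j$.

By \cite[Theorem 4]{Hoeffding}, sampling with replacement can only increase the moment generating function. So $\sum_{j\in\cJ}\pm\langle\widetilde\ba_j,\y\rangle$ obeys Bernstein's inequality for independent centred terms bounded by $4$, with total variance at most $4dt\min\{1,dt/n\}=4D_t^2t^2/n$. This gives \eqref{eq:up} with the required probability.

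\emph{From the net to all vectors.} We may assume that $\|\bv\|_1=1$ and that $\cT$ indexes $k$ largest entries of $\bv$ in modulus. We may also assume $a:=\|\bv_\cT\|_1\ge2/N$, since otherwise $a\le\log^4N/d$.

Round $\bv_\cT$ towards zero to multiples of $N^{-2}$. The result has $\ell_1$ norm at least $a/2$, and its nonzero moduli lie in $O(\log N)$ dyadic ranges. Take a range carrying the most mass, and let $\theta$ be the least modulus that occurs in it. Delete all entries of modulus below $\theta$, and call the remaining vector $\bu$. Its support indexes $t\le k$ largest entries of $\bv$, and
\[
\theta t\le a,\qquad\theta|\cU|\ge c_0a/\log N .
\]
Since $D_t\ge D_k\ge\sqrt d\log^2N$, the first term of \eqref{eq:low} dominates the second. Hence
\begin{equation}\label{eq:lower}
\|\At\bu\|_1\ge c_0D_k\,a/\log N .
\end{equation}
Off $\operatorname{supp}\bu$, the moduli $|v_j|$ are at most $1/t$ and sum to at most $1$. So \eqref{eq:up} gives $\sum_{j\notin\operatorname{supp}\bu}|v_j|\,|\langle\widetilde\ba_j,\y\rangle|\le\lambda_t$. The rounding error has $\ell_1$ norm at most $1/N$. Therefore
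\[
\|\At\bu\|_1=\langle\y,\At\bu\rangle\le\|\At\bv\|_1+2d/N+\lambda_t\le2\sqrt d\,\zeta+2\lambda_k .
\]
Compare this with \eqref{eq:lower}, and use $1/D_k\le1/d+\sqrt{k/(nd)}$. We obtain
\[
a\le C\log^2N\,\big(\sqrt{k/n}+1/d\big)+C\log N\,\big(\sqrt{k/n}+1/\sqrt d\big)\zeta .
\]
Since $C\log N/\sqrt d\le1$, the lemma follows.
\end{proof}

\end{document}
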